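\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,algorithm,algpseudocode,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}\newcommand{\cN}{\mathcal N}\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}\newcommand{\cZ}{\mathcal Z}
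\newcommand{\sL}{\mathscr L}\newcommand{\sP}{\mathscr P}\newcommand{\sI}{\mathscr I}
\newcommand{\sQ}{\mathscr Q}\newcommand{\sJ}{\mathscr J}\newcommand{\sD}{\mathscr D}
\newcommand{\sM}{\mathscr M}
\newcommand{\br}{\boldsymbol r}\newcommand{\be}{\boldsymbol e}\newcommand{\by}{\boldsymbol y}
\newcommand{\Mr}{\mathbb M_{\br}}\newcommand{\Hr}{\mathscr H_{\br}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mulrank}{mulrank}
\DeclareMathOperator{\TRIP}{TRIP}

\title{Sharp Basins of Attraction for Low-Multilinear-Rank Tensor Recovery via Block-Weighted Riemannian Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate an initial guess must be for Riemannian gradient descent to recover a tensor of low multilinear rank, for every restricted isometry constant $\delta<1$. Let $\sigma$ be the smallest nonzero singular value of the matricizations of the target. The largest radius of convergence valid for all tensor orders is exactly $\sigma\sqrt{1-e^{-\lambda}}$, where $\lambda/(e^\lambda-1)=\delta^2$. For $\delta=1/2$ it exceeds $0.95\,\sigma$. It is attained by the adaptive block-weighted method of Zhou and Zhang when the weights are sufficiently regularized and the step length is capped. For the unmodified method, the order-uniform radius is of order $\sqrt{1-\delta}\,\sigma$ with sufficiently regularized weights and of order $(1-\delta)\sigma$ with arbitrary regularization. Both orders are sharp, so strong weighting provably shrinks the basin. For every positive regularization parameter the worst-case asymptotic rate is $\delta$. The main tool is a product inequality for the tangent blocks of a chord of the Tucker manifold.
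\end{abstract}

\section{Introduction}

Multiway data in imaging, signal processing and statistics are often modeled by a tensor $\cT\in\mathbb R^{n_1\times\cdots\times n_d}$ of small multilinear rank $\br=(r_1,\dots,r_d)$. Given linear measurements $\by=\sL\cT$, one tries to recover $\cT$ by solving
\begin{equation}\label{eq:problem}
\min_{\cX}\ f(\cX):=\tfrac12\|\sL\cX-\by\|^2\quad\text{subject to}\quad\mulrank(\cX)=\br .
\end{equation}
Modewise operators \cite{HINPR} make $\sL$ cheap to store. Riemannian gradient descent (RGD) \cite{KSV,CMWX} makes each iteration cheap, because it only truncates tensors of multilinear rank at most $2\br$. The two are linked by the tensor restricted isometry property (TRIP) \cite{RSS}, whose constant at rank $2\br$ we denote by $\delta$.

Zhou and Zhang \cite{ZZ} recently proposed to rescale the $d+1$ blocks of the Riemannian gradient by adaptive weights, controlled by a regularization parameter $\eta$. Write $\sigma=\min_i\sigma_{r_i}(\cT_{(i)})$. Their main theorem \cite[Theorem~4.3]{ZZ} assumes that the initial error is below $R$ and that $\eta$ is large enough to keep the weights within $\rho_\star$ of one. It gives linear convergence with factor
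\begin{equation}\label{eq:old}
\gamma_R=\frac{2(\sqrt d+1)}{(1-\delta)(1-\rho_\star)}
\Big[\delta+\rho_\star+(2^d-1)(1+\delta\rho_\star)\frac R\sigma\Big],
\end{equation}
provided that $\gamma_R<1$. This forces $\delta,\rho_\star<1/(2\sqrt d+3)$ and $R=O(2^{-d}d^{-1/2}\sigma)$. In this paper we ask for the true size of the basin of attraction over the whole range $0<\delta<1$, and for the true effect of the weights on it.

\paragraph{Related work}
RGD on the fixed-rank Tucker manifold goes back to Kressner, Steinlechner and Vandereycken \cite{KSV}. Local convergence under restricted isometry was proved for matrices by Wei et al.\ \cite{WCCL}, for Tucker tensors by Cai et al.\ \cite{CMWX} and by Luo and Zhang \cite{LZ}, and for tensor trains by Budzinskiy and Zamarashkin \cite{BZ}. The analysis in \cite{LZ} also covers noise and overspecified ranks, which we do not treat. Like \eqref{eq:old}, these tensor results require a small isometry constant and a radius that tends to zero as the order grows.

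More is known for factored matrix recovery. In the positive semidefinite case, G.~Zhang and R.~Y.~Zhang \cite{ZhZh}, extending rank-one results in \cite{ZJSL}, showed that a point can be made stationary by an operator with isometry constant $\delta$ exactly when the cosine of the angle between the error and the tangent space is at most $\delta$. We borrow this criterion. The new task is to find how small that cosine can be on the Tucker manifold, where all subsets of the modes interact with each other and with the core. Bi, Zhang and Lavaei \cite{BZL} proved that factored gradient descent converges for every $\delta<1$ from a ball of radius $2(\sqrt2-1)(1-\delta)\sigma$ around a positive semidefinite matrix. Our proof for arbitrary weights uses sublevel sets of $f$, as theirs does. We also use the classical rate of steepest descent with inexact directions (see \cite{dKGT}) and the Schur complement formula behind the orthographic retraction for matrices (see \cite{AO}).

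\paragraph{Contributions}
Our convergence results hold for all $d\ge2$, all ranks and all $\delta<1$.
\begin{itemize}
\item We find the exact order-uniform radius of convergence. It is $\Theta_\infty(\delta)\sigma$, where
\[
\Theta_\infty(\delta)=\sqrt{1-e^{-\lambda}},\qquad \frac{\lambda}{e^\lambda-1}=\delta^2 .
\]
With an explicit choice of $\eta$ and of a cap on the step length, the method converges linearly from every smaller ball (Theorem~\ref{thm:exact}). Every larger ball can contain a spurious stationary point (Proposition~\ref{prop:stationary}). The cap is active only finitely often, and it cannot be omitted (Proposition~\ref{prop:cap}).

\item For the unmodified iteration of \cite{ZZ}, we prove convergence within radius $\frac{1-\delta}{5(1+\delta)}\sigma$ with no condition on the weights (Theorem~\ref{thm:any}). This already contains the theorem of \cite{ZZ}. When $\eta$ is at least six times the radius, we obtain the radius $\frac18\sqrt{\frac{1-\delta}{1+\delta}}\,\sigma$ (Theorem~\ref{thm:mild}).

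\item We show that both of these radii are optimal up to absolute constants among bounds that are uniform in $d$. In particular, for small $\eta$ the weighted method can fail from distance $O((1-\delta)\sigma)$, where unweighted RGD always succeeds (Proposition~\ref{prop:weights}). We also show that the worst-case asymptotic rate is exactly $\delta$ when $\eta>0$.
\end{itemize}

The results are local, and sharpness refers to the class of all operators with the TRIP, which is the class covered by the theorem of \cite{ZZ}. For $d\ge3$ the TRIP alone does not make the usual spectral initialization accurate. Appendix~\ref{app:init} gives a counterexample to the initialization lemma of \cite{ZZ}.

\medskip\noindent\textbf{Paper Outline.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:conv} states the convergence theorems, and Section~\ref{sec:sharp} constructs the matching examples. Section~\ref{sec:concl} lists open questions. The convergence proofs are in the appendix.

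\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Tensor notation}
Tensors are written in calligraphic letters and linear operators on them in script letters. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the operator norm. We write $\cX_{(i)}$ for the mode-$i$ matricization, $\times_i$ for the mode-$i$ product, $A^\dagger$ for the pseudoinverse, and $[d]=\{1,\dots,d\}$. The multilinear rank is the tuple of the ranks of the $\cX_{(i)}$, and tuples are compared entrywise.

\subsection{The fixed-rank tensor manifold}
Let $\Mr$ be the manifold of tensors of multilinear rank $\br$. For $\cX\in\Mr$ put $\sigma(\cX)=\min_i\sigma_{r_i}(\cX_{(i)})$. Let $P_i$ and $Q_i$ be the orthogonal projectors onto the column space and the row space of $\cX_{(i)}$. The tangent space $\cS_\cX$ is the orthogonal sum of a core block and $d$ factor blocks \cite{KSV,LZ}. Its orthogonal projector is $\sP_\cX=\sum_{k=0}^d\Pi^{(k)}_\cX$, where
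\begin{equation}\label{eq:blocks}
\Pi^{(0)}_\cX\cZ=\cZ\times_{i\in[d]}P_i,\qquad
\big(\Pi^{(i)}_\cX\cZ\big)_{(i)}=(I-P_i)\cZ_{(i)}Q_i\quad(i\in[d]).
\end{equation}
We have $\cX\in\cS_\cX$, and every element of $\cS_\cX$ has multilinear rank at most $2\br$. A point $\cX$ is \emph{stationary} if $\sP_\cX\nabla f(\cX)=0$.

The truncated higher-order SVD $\Hr(\cY)$ projects each mode of $\cY$ onto $r_i$ leading left singular vectors of $\cY_{(i)}$. It satisfies \cite[Property~10]{DDV}
\begin{equation}\label{eq:hosvd}
\|\Hr(\cY)-\cY\|^2\le\sum_{i=1}^d\ \min_{\operatorname{rank}W\le r_i}\|\cY_{(i)}-W\|^2 .
\end{equation}

\subsection{Restricted isometry properties}
\begin{definition}[\cite{RSS}]
The operator $\sL$ satisfies $\TRIP(\delta,2\br)$ if
$(1-\delta)\|\cZ\|^2\le\|\sL\cZ\|^2\le(1+\delta)\|\cZ\|^2$ for all $\cZ$ of multilinear rank at most $2\br$.
\end{definition}
Suppose that a linear subspace consists of tensors of multilinear rank at most $2\br$. Then the compression of $\sL^*\sL-\sI$ to it has norm at most $\delta$, so any two of its elements satisfy
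\begin{equation}\label{eq:polar}
|\ip{\sL\cU}{\sL\cV}-\ip\cU\cV|\le\delta\|\cU\|\,\|\cV\| .
\end{equation}

\subsection{Modewise measurement}
Let $n_i=n$ and $r_i=r$, and let $q\ge2$ divide $d$. The one-stage modewise operator merges the modes in groups of $q$ and multiplies each merged mode by an $m\times n^q$ matrix. Suppose these matrices have properly normalized i.i.d.\ sub-Gaussian entries. By \cite{HINPR}, the operator satisfies $\TRIP(\delta,2\br)$ with probability at least $1-\zeta$ if
\begin{equation}\label{eq:modewise}
m\ge C\delta^{-2}(2r)^{2d}\max\Big\{\frac{nd^2\log q}{q},\ \frac{d^2}{q^2}\log\frac{d}{q\zeta}\Big\}.
\end{equation}
Our theorems use only the TRIP, so they apply equally to the other constructions in \cite{HINPR}.

\section{Adaptive Block-Weighted RGD with a Step Cap}\label{sec:alg}

At an iterate $\cX_l\in\Mr$, let $\cG_l=\sP_{\cX_l}\sL^*(\sL\cX_l-\by)$ be the Riemannian gradient, and write $\Pi_l^{(k)}=\Pi^{(k)}_{\cX_l}$.

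\begin{definition}[Normalized adaptive weights, \cite{ZZ}]
For $\eta\ge0$ and $\cG_l\ne0$, set
\begin{equation}\label{eq:weights}
s_{l,k}=\sqrt{\|\Pi_l^{(k)}\cG_l\|^2+\eta^2},\qquad
\omega_{l,k}=\frac{(d+1)s_{l,k}}{\sum_{j=0}^ds_{l,j}},\qquad
\cZ_l=\sum_{k=0}^d\omega_{l,k}\Pi_l^{(k)}\cG_l .
\end{equation}
If $\eta=\infty$ or $\cG_l=0$, all weights are set to one. The weight deviation is $\rho_l=\max_k|\omega_{l,k}-1|$.
\end{definition}

\begin{algorithm}[ht]
\caption{Adaptive block-weighted RGD with step cap $\tau$}\label{alg}
\begin{algorithmic}[1]
\Require $\cX_0\in\Mr$, $\eta\in[0,\infty]$, $\tau\in(0,\infty]$.
\For{$l=0,1,\dots$}
\State Compute $\cG_l$. If $\cG_l=0$, keep $\cX_l$ for all later iterates.
\State Compute $\cZ_l$ from \eqref{eq:weights}.
\State Set $\alpha_l=\min\big\{\ip{\cG_l}{\cZ_l}/\|\sL\cZ_l\|^2,\ \tau/\|\cZ_l\|\big\}$.
\State Set $\cX_{l+1}=\Hr(\cX_l-\alpha_l\cZ_l)$.
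\EndFor
\end{algorithmic}
\end{algorithm}

The first entry in the minimum is the exact line-search step. Thus $\tau=\infty$ gives the iteration of \cite{ZZ}, and $\tau=\eta=\infty$ gives standard RGD. The cap only changes a scalar, so the implementation on a core of size $2r_1\times\cdots\times2r_d$ in \cite{CMWX,ZZ} is unaffected.

\section{Convergence Analysis}\label{sec:conv}

In this section $d\ge2$, $\cT\in\Mr$, $\by=\sL\cT$, and $\sL$ satisfies $\TRIP(\delta,2\br)$ with $0<\delta<1$. We write
\[
\sigma=\sigma(\cT),\qquad \eps_l=\|\cX_l-\cT\|,\qquad h_l=\|\sL\cX_l-\by\| .
\]
Each theorem includes the assertion that all iterates stay in $\Mr$.

\subsection{The critical radius}

For $0<x<1$ put $\lambda=-\log(1-x^2)$. For integers $p\ge2$ define positive functions by
\begin{equation}\label{eq:phi}
\varphi_p(x)^2=\frac{p(e^{\lambda/p}-1)}{e^\lambda-1},\qquad
\varphi_\infty(x)^2=\frac{\lambda}{e^\lambda-1}.
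\end{equation}
With $t=e^{\lambda/p}-1$ we have $\varphi_p^2=pt/((1+t)^p-1)$. Hence each $\varphi_p$, like $\varphi_\infty$, decreases strictly and continuously from $1$ to $0$ on $(0,1)$.

\begin{definition}[Critical radius]
For $2\le p\le\infty$, let $\Theta_p(\delta)$ be the unique $x\in(0,1)$ with $\varphi_p(x)=\delta$.
\end{definition}

As $p$ grows, $p(e^{\lambda/p}-1)$ decreases to $\lambda$, so $\Theta_p(\delta)$ decreases to $\Theta_\infty(\delta)$. The inequality $\lambda\ge1-e^{-\lambda}$ gives $\varphi_\infty(x)^2\ge1-x^2$. Solving the case $p=2$ explicitly, we get
\begin{equation}\label{eq:sandwich}
\sqrt{1-\delta^2}\le\Theta_\infty(\delta)<\Theta_{d+1}(\delta)<\Theta_d(\delta)\le\Theta_2(\delta)=\frac{2\sqrt{1-\delta^2}}{2-\delta^2}.
\end{equation}

\subsection{Main Theorems}

The first two theorems concern the iteration of \cite{ZZ} with no modification.

\begin{theorem}[Arbitrary regularization]\label{thm:any}
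Let $\tau=\infty$ and $\eta\in[0,\infty]$, and suppose that
\[
\eps_0<\frac{1-\delta}{5(1+\delta)}\,\sigma .
\]
Then $h_{l+1}\le\gamma_lh_l$ for all $l$, where $\gamma_l=1-(1-\vartheta_l)(1-5\kappa_l)$ and
\[
\kappa_l=\frac{\sqrt{1+\delta}\;h_l}{(1-\delta)\sigma}\le\kappa_0<\frac15,\qquad
\vartheta_l=\frac{\delta+\beta_l}{1+\delta\beta_l},\qquad
\beta_l=\min\Big\{\rho_l,\sqrt{1-(d+1)^{-1/3}}\Big\}.
\]
In particular $\gamma=\sup_l\gamma_l<1$ and $\eps_l\le\sqrt{\frac{1+\delta}{1-\delta}}\;\gamma^l\eps_0$. If $\eta>0$, then $\gamma_l\to\delta$, and so
\begin{equation}\label{eq:rate}
\limsup_{l\to\infty}\eps_l^{1/l}\le\delta .
\end{equation}
\end{theorem}

\begin{theorem}[Sufficiently regularized weights]\label{thm:mild}
Let $\tau=\infty$ and $R>0$, and suppose that
\[
\eps_0\le R\le R_0:=\frac\sigma8\sqrt{\frac{1-\delta}{1+\delta}},\qquad \eta\ge6R .
\]
Then $\eps_{l+1}\le\big(1-\frac{1-\delta}{30}\big)\eps_l$ for all $l$, and \eqref{eq:rate} holds.
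\end{theorem}

With a finite cap, convergence extends to the critical radius.

\begin{theorem}[Convergence up to the critical radius]\label{thm:exact}
Let $0<R<\Theta_{d+1}(\delta)\,\sigma$. Put $\varphi=\varphi_{d+1}(R/\sigma)$ and $\chi=\varphi(\varphi-\delta)>0$. Suppose that
\[
\eps_0\le R,\qquad \eta\ge\frac{6R}{\sqrt\chi},\qquad 0<\tau\le\frac{\chi}{10}\min\{R_0,\ \sigma-R\}.
\]
Then, for all $l$,
\begin{equation}\label{eq:exact}
\eps_{l+1}\le\eps_l-\frac\chi{30}\min\{\eps_l,\tau\}\le\Big(1-\frac\chi{30}\min\{1,\tau/R\}\Big)\eps_l .
\end{equation}
The cap is active in finitely many iterations only, and \eqref{eq:rate} holds. If $\br=(1,\dots,1)$, the same is true with $d$ in place of $d+1$.
\end{theorem}

\begin{corollary}[Exact order-uniform radius]\label{cor:exact}
Fix $\delta\in(0,1)$. The number $\Theta_\infty(\delta)$ is the largest $c$ with the following property. For all $d$, $\br$, $\cT$ and $\sL$ as above and all $R<c\sigma$, some choice of $(\eta,\tau)$ makes Algorithm~\ref{alg} converge to $\cT$ from every $\cX_0\in\Mr$ with $\eps_0\le R$. For a fixed order $d$, the largest such $c$ lies in $[\Theta_{d+1}(\delta),\Theta_d(\delta)]$. For a fixed order $d$ and rank one, it equals $\Theta_d(\delta)$.
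\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:exact}, Proposition~\ref{prop:stationary} below, and $\Theta_d(\delta)\downarrow\Theta_\infty(\delta)$.
\end{proof}

\begin{remark}[Relation to the earlier contraction factor]
Assume the hypotheses of \cite[Theorem~4.3]{ZZ}, under which $\rho_l\le\rho_\star$. The condition $\gamma_R<1$ gives $\delta<0.18$ and $R<(1-\delta)\sigma/14$, so Theorem~\ref{thm:any} applies. Since $5(1+\delta)\le2(2^d-1)$,
\[
\gamma_l\le\delta+\rho_\star+\frac{5(1+\delta)R}{(1-\delta)\sigma}\le\frac{\gamma_R}{\sqrt d+1}.
\]
The prefactor $\sqrt{(1+\delta)/(1-\delta)}$ is below $1.2$, so our error bound is smaller at every step $l\ge1$. Likewise, \eqref{eq:rate} replaces the asymptotic rate $2(\sqrt d+1)\delta/(1-\delta)$ of \cite[Proposition~4.7]{ZZ} by $\delta$. Table~\ref{tab} compares the radii.
\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{c|c|ccc|c|c}
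$\delta$ & \cite{ZZ} & Thm~\ref{thm:any} & Thm~\ref{thm:mild} & Thm~\ref{thm:exact} ($\Theta_5$) & obstruction ($\Theta_4$) & $\Theta_\infty$\\\hline
0.1 & 0.0033 & 0.1636 & 0.1131 & 0.9997 & 0.9998 & 0.9992\\
0.5 & none & 0.0667 & 0.0722 & 0.9676 & 0.9717 & 0.9504\\
0.9 & none & 0.0105 & 0.0287 & 0.6281 & 0.6425 & 0.5786\\
0.99 & none & 0.0010 & 0.0089 & 0.2208 & 0.2278 & 0.1982
\end{tabular}
\caption{Radii divided by $\sigma$ for $d=4$, rounded. The column for \cite{ZZ} uses $\rho_\star\to0$.}\label{tab}
\end{table}

\begin{corollary}[Modewise measurements]
There is an absolute constant $C'$ with the following property. Let $\sL$ be a one-stage sub-Gaussian modewise operator satisfying \eqref{eq:modewise} with $\delta=1/2$. With probability at least $1-\zeta$, Algorithm~\ref{alg} converges linearly for all $\cT,\cX_0\in\Mr$ with $\eps_0\le0.95\,\sigma$, whenever $\eta\ge C'\sigma$ and $\tau\le\sigma/C'$.
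\end{corollary}
\begin{proof}
We have $\varphi_{d+1}(0.95)^2\ge\varphi_\infty(0.95)^2>0.251$. Hence Theorem~\ref{thm:exact} applies with $R=0.95\,\sigma$, and $\chi$ is bounded below by a positive absolute constant.
\end{proof}

\section{Sharpness Examples}\label{sec:sharp}

In each example we specify a self-adjoint operator $\sQ$ with spectrum in $[1-\delta,1+\delta]$ and take $\sL=\operatorname{vec}\circ\sQ^{1/2}$. Then the TRIP holds with constant $\delta$ at every rank, and $\nabla f(\cX)=\sQ(\cX-\cT)$. Let $\be_0,\be_1,\dots$ be the standard basis vectors. Put $\cO=\be_0^{\otimes d}$, and let $\cF_i$ be obtained from $\cO$ by replacing its $i$-th factor with $\be_1$.

\subsection{A stationary point at the critical radius}

\begin{proposition}\label{prop:stationary}
Let $d\ge2$, $\br=(r,\dots,r)$, $n_i\ge r+1$ and $0<\delta<1$. There are $\cT\in\Mr$ and an operator $\sL$ with $\TRIP(\delta,2\br)$ such that \eqref{eq:problem} has a stationary point at distance $\Theta_d(\delta)\,\sigma(\cT)$ from $\cT$.
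\end{proposition}
\begin{proof}
Choose $t>0$ with $dt/((1+t)^d-1)=\delta^2$, and put $s=(1+t)^{-d/2}$. Define
\begin{equation}\label{eq:pair}
\cT=s\,(\be_0+\sqrt t\,\be_1)^{\otimes d}+\sum_{j=2}^r\be_j^{\otimes d},\qquad
\cX=s\,\cO+\sum_{j=2}^r\be_j^{\otimes d}.
\end{equation}
Both tensors lie in $\Mr$, and $\sigma(\cT)=1$. For $\cE=\cX-\cT$ we have $\|\cE\|^2=1-s^2=\Theta_d(\delta)^2$. Formula \eqref{eq:blocks} gives $\Pi^{(0)}_\cX\cE=0$ and $\Pi^{(i)}_\cX\cE=-s\sqrt t\,\cF_i$. Hence $\|\sP_\cX\cE\|^2=dts^2=\delta^2\|\cE\|^2$.

Let $\sJ$ be the reflection that exchanges $\delta\cE$ and $-\sP_\cX\cE$, which have equal norms, and put $\sQ=\sI+\delta\sJ$. Then $\nabla f(\cX)=\cE-\sP_\cX\cE$ is orthogonal to $\cS_\cX$.
\end{proof}

This obstructs every method that stays put at stationary points. By \eqref{eq:sandwich}, it also shows that the radius in Theorem~\ref{thm:mild} is optimal within a factor of $32$ for every $d$ and $\delta$.

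\subsection{Strong weighting shrinks the basin}

The weights suppress a gradient component that is spread thinly over many blocks. The line search can then take a long step in a poorly measured direction.

\begin{proposition}\label{prop:weights}
There are absolute constants $C$ and $\delta_0<1$ with the following property. Let $\delta\in(\delta_0,1)$ and $\tau=\infty$. For all sufficiently large $d$ and sufficiently small $\eta\ge0$, there are rank-one tensors $\cT,\cX_0$ and an operator with $\TRIP(\delta,2\br)$ such that $\eps_0\le C(1-\delta)\sigma(\cT)$ and $\cX_1$ is a stationary point different from $\cT$.
\end{proposition}

\begin{proof}
Let $n_i=2$ and $d=k+2$. We use a small parameter $\mu>0$ and a parameter $\nu\in(0,\mu^3]$, both fixed at the end. All implied constants are absolute.

\emph{The tensors.} Put
\[
\cA=\cF_1+\cF_2,\qquad \cB=k^{-1/2}\sum_{i=3}^d\cF_i,\qquad
\cC=\be_1\otimes\be_1\otimes\be_0^{\otimes k},\qquad \cK=\cA+\cC-\cB .
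\]
The tensors $\cO,\cA,\cB,\cC$ are orthogonal, with norms $1,\sqrt2,1,1$. Let $\mathbb F$ be their span, and define
\[
\Psi(a,b)=(\be_0+a\be_1)^{\otimes2}\otimes(\be_0+bk^{-1/2}\be_1)^{\otimes k}.
\]
The coefficient of $b^j$ in the last tensor power has norm at most $1/\sqrt{j!}$. Hence, for $a,b\in[0,1]$,
\[
\Psi=\cO+a\cA+a^2\cC+O(b),\qquad
\partial_a\Psi=\cA+2a\cC+O(b),\qquad
\partial_b\Psi=\cB+O(a+b).
\]
Set $\cX_0=\cO$ and $\cT=\Psi(0,\mu^2)=\cO+\mu^2\cB+O(\mu^4)$. Then $\sigma(\cT)\ge1$ and $\eps_0\le2\mu^2$ for small $\mu$.

We will arrange that the first step is $\xi=\mu\cA+\nu\cB$. The Gram matrices of the matricizations of $\cO+\xi$ in modes $1,2$ and in modes $i\ge3$ are, respectively,
\[
\begin{pmatrix}1+\mu^2+\nu^2&\mu\\ \mu&\mu^2\end{pmatrix},\qquad
\begin{pmatrix}1+2\mu^2+\nu^2-\nu^2/k&\nu/\sqrt k\\ \nu/\sqrt k&\nu^2/k\end{pmatrix}.
\]
Their leading eigenvectors are $(1,a)$ and $(1,b/\sqrt k)$, where $a=\mu+O(\mu^3)$ and $0<b\le\nu$. From now on $\Psi$ and its derivatives are evaluated at this $(a,b)$. Then
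\[
\cX_1:=\Hr(\cO+\xi)=\frac{1+2\mu a+\nu b}{(1+a^2)^2(1+b^2/k)^k}\,\Psi=\cO+\mu\cA+\mu^2\cC+O(\mu^3).
\]
Write $\cE_j=\cX_j-\cT$. Let $\sD$ multiply $\cA$ by $\mu$ and fix the orthogonal complement of $\cA$. Up to errors $O(\mu)$,
\begin{equation}\label{eq:limits}
\begin{aligned}
\mu^{-2}\sD\cE_0&=-\cB,&\quad \mu^{-2}\sD\xi&=\cA,&\quad \mu^{-2}\sD\cE_1&=\cK,\\
\sD\Psi&=\cO,& \mu^{-1}\sD\partial_a\Psi&=2\cK-\cA+2\cB,& \sD\partial_b\Psi&=\cB .
\end{aligned}
\end{equation}

\emph{The operator.} Consider self-adjoint operators $\sM$ that preserve $\mathbb F$ and are the identity on $\mathbb F^\perp$. Put $[\cU,\cV]=\ip{\sM\sD\cU}{\sD\cV}$, and impose the seven conditions
\begin{gather}
\mu^{-2}[\cE_0,\cO]=0,\qquad \mu^{-3}[\cE_0,\cA]=-10,\qquad \mu^{-2}[\cE_0,\cB]=-20,\label{eq:c1}\\
\mu^{-4}[\cE_0+\xi,\xi]=0,\label{eq:c2}\\
\mu^{-2}[\cE_1,\Psi]=0,\qquad \mu^{-3}[\cE_1,\partial_a\Psi]=0,\qquad \mu^{-2}[\cE_1,\partial_b\Psi]=0.\label{eq:c3}
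\end{gather}
These are affine equations in the ten numbers $M_{\cU\cV}=\ip{\sM\cU}{\cV}$ with $\cU,\cV\in\{\cO,\cK,\cB,\cA\}$. By \eqref{eq:limits}, their coefficients are within $O(\mu)$ of those of the system
\begin{gather*}
-M_{\cB\cO}=0,\qquad -M_{\cB\cA}=-10,\qquad -M_{\cB\cB}=-20,\qquad M_{\cA\cA}-M_{\cB\cA}=0,\\
M_{\cK\cO}=0,\qquad 2M_{\cK\cK}-M_{\cK\cA}+2M_{\cK\cB}=0,\qquad M_{\cK\cB}=0 .
\end{gather*}
This system has rank seven. In the basis $(\cO,\cK,\cB,\cA)$ it has the positive definite solution
\[
\begin{pmatrix}1&0&0&0\\0&1&0&2\\0&0&20&10\\0&2&10&10\end{pmatrix}.
\]
Full row rank and positive definiteness persist under small perturbations. So there are absolute constants $\mu_0,c_0,c_1>0$ such that, for $\mu\le\mu_0$ and all $k$ and $\nu$, the system \eqref{eq:c1}--\eqref{eq:c3} has a solution $\sM$ with spectrum in $[c_1,1/c_0]$. The operator $\sQ=c_0\sD\sM\sD$ has spectrum in $[c_0c_1\mu^2,1]$. We fix $\mu$ by $c_0c_1\mu^2=1-\delta$, which is allowed for $\delta>\delta_0:=1-c_0c_1\mu_0^2$. Then $\eps_0\le C(1-\delta)\sigma(\cT)$ with $C=2/(c_0c_1)$.

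\emph{The iteration.} Permutations of the modes that preserve $\{1,2\}$ fix $\cT$, $\cX_0$, $\cX_1$ and every element of $\mathbb F$, and they commute with $\sQ$. Hence they fix the Riemannian gradients at $\cX_0$ and $\cX_1$. The invariant tangent vectors are spanned by $\cO,\cA,\cB$ at $\cX_0$, and by $\Psi,\partial_a\Psi,\partial_b\Psi$ at $\cX_1$. Therefore \eqref{eq:c3} says that $\cX_1$ is stationary, and \eqref{eq:c1} gives
\[
\cG_0=-c_0(5\mu^3\cA+20\mu^2\cB)
\]
for every value of $\nu$. By \eqref{eq:weights}, $-\cZ_0$ is a positive multiple of $\mu\cA+\nu\cB$ if we choose
\[
\nu=4\Big(\frac{400c_0^2\mu^4/k+\eta^2}{25c_0^2\mu^6+\eta^2}\Big)^{1/2}.
\]
This value lies in $(0,\mu^3]$ when $k$ is large and $\eta$ is small. By \eqref{eq:c2}, the exact line search then takes the step $\xi$, so the next iterate is $\cX_1$. Finally, $\cX_1\ne\cT$ because $a>0$.
\end{proof}

Thus the radius in Theorem~\ref{thm:any} has the right order. For $\delta$ close to one, Theorem~\ref{thm:mild} shows that unweighted RGD recovers $\cT$ from the same data and the same $\cX_0$.

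\subsection{The step cap and the asymptotic rate}

\begin{proposition}\label{prop:cap}
Let $0<\delta\le1/2$, $\eta\in[0,\infty]$ and $\tau=\infty$. For all sufficiently large $d$ there is a rank-one instance with $\TRIP(\delta,2\br)$ such that $\eps_0<\Theta_\infty(\delta)\sigma(\cT)$ and $\cX_1=0\notin\Mr$.
\end{proposition}
\begin{proof}
Take $\cT$ and $\cX_0=\cX$ from \eqref{eq:pair} with $r=1$ and $s=(1+t)^{-d/2}$, but now choose $t$ by $(1+t)^d=1+(1+1/\delta)^2$. Let $d\ge3$ be so large that $t\le1$. Then $\delta\eps_0=(1+\delta)s$, and $\lambda=-\log(1-\eps_0^2)\ge\log10>(1+\delta)^2$. Hence $\varphi_\infty(\eps_0)^2=\lambda\delta^2/(1+\delta)^2>\delta^2$, which means $\eps_0<\Theta_\infty(\delta)$.

The unit tensors $\cO$ and $\cU=(\cX_0-\cT)/\eps_0$ are orthogonal. For $\theta\in[0,\delta]$ let
$\sQ\cZ=\cZ+\theta(\ip\cU\cZ\cO+\ip\cO\cZ\cU)$. Then $\cG_0=\theta\eps_0\cO-s\sqrt t\sum_i\cF_i$, and
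\[
\cX_0-\alpha_0\cZ_0=(s-\alpha_0\omega_{0,0}\theta\eps_0)\,\cO+c\sum_i\cF_i\qquad\text{for some }c>0 .
\]
The coefficient of $\cO$ is continuous in $\theta$ and positive at $\theta=0$. At $\theta=\delta$ the core weight is the largest weight, so $\|\sL\cZ_0\|^2\le(1+\delta)\omega_{0,0}\ip{\cG_0}{\cZ_0}$. Then $\alpha_0\omega_{0,0}\ge1/(1+\delta)$, and the coefficient is at most zero. Choose $\theta$ at which it vanishes. In every mode, $c\sum_i\cF_i$ has Gram matrix $c^2\operatorname{diag}(d-1,1)$. So $\Hr$ projects this tensor onto the line through $\cO$ and returns zero.
\end{proof}

\begin{remark}[The rate $\delta$ is attained]
Let $\br\ne(1,\dots,1)$, and let $\cU,\cV$ be orthonormal tensors in the core block at $\cT$. Let $\sQ$ multiply $\cU$ by $1+\delta$ and $\cV$ by $1-\delta$, and fix their orthogonal complement. Suppose that $\cX_l-\cT=c\big(\pm\frac{\cU}{1+\delta}+\frac{\cV}{1-\delta}\big)$ with $c>0$ small. The gradient $c(\pm\cU+\cV)$ lies in the core block. The step is therefore $-\cG_l$ for every $\eta$, and the truncation changes nothing. Hence $\cX_{l+1}-\cT=\delta c\big(\mp\frac{\cU}{1+\delta}+\frac{\cV}{1-\delta}\big)$, and $\eps_l=\delta^l\eps_0$ for all $l$.
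\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}

Uniformly in the tensor order, block-weighted RGD has radius of convergence $\Theta_\infty(\delta)\sigma$ with capped steps. With exact line search the radius is of order $\sqrt{1-\delta}\,\sigma$ for sufficiently regularized weights, and of order $(1-\delta)\sigma$ for arbitrary regularization. Two questions at a fixed order $d$ are left open. For ranks above one we have only located the critical radius between $\Theta_{d+1}$ and $\Theta_d$. In Proposition~\ref{prop:weights} the order grows as $\delta\to1$, so at fixed $d$ the radius for small $\eta$ may be of larger order than $(1-\delta)\sigma$.

\appendix
\section{Complete Convergence Proofs}

We begin with the geometric estimate on which everything rests.

\begin{lemma}[Product inequality for a chord]\label{lem:chord}
Let $\cX,\cT\in\Mr$, $\cE=\cX-\cT$ and $0<\eps=\|\cE\|<\sigma=\sigma(\cT)$. Then
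\begin{equation}\label{eq:product}
\frac{\sigma^2}{\sigma^2-\eps^2}\le\prod_{k=0}^d\Big(1+\frac{\|\Pi^{(k)}_\cX\cE\|^2}{\sigma^2-\eps^2}\Big).
\end{equation}
Consequently,
\begin{equation}\label{eq:angle}
\|\sP_\cX\cE\|\ge\varphi_{d+1}(\eps/\sigma)\,\eps,\qquad \|\cE-\sP_\cX\cE\|\le\eps^2/\sigma .
\end{equation}
If $\br=(1,\dots,1)$, then $\varphi_{d+1}$ may be replaced by $\varphi_d$.
\end{lemma}

\begin{proof}
Put $s^2=\sigma^2-\eps^2$ and $t_k=\|\Pi^{(k)}_\cX\cE\|^2/s^2$. Let $P_i,Q_i$ be the projectors of $\cX$.

\emph{Step 1: each mode subspace of $\cT$ is a graph over that of $\cX$.} Fix $i$ and split $\cT_{(i)}$ into
\[
A=P_i\cT_{(i)}Q_i,\quad B=P_i\cT_{(i)}(I-Q_i),\quad C=(I-P_i)\cT_{(i)}Q_i,\quad F=(I-P_i)\cT_{(i)}(I-Q_i).
\]
Since $\cX_{(i)}=P_i\cX_{(i)}Q_i$, we have $\|B\|^2+\|C\|^2+\|F\|^2\le\eps^2$ and $\|C\|^2=s^2t_i$. Apply Weyl's inequality to the identities
\[
\cT_{(i)}^T\cT_{(i)}=(A+B)^T(A+B)+(C+F)^T(C+F),\qquad (A+B)(A+B)^T=AA^T+BB^T .
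\]
This gives
\[
\sigma_{r_i}(A)^2\ge\sigma_{r_i}(A+B)^2-\|B\|^2\ge\sigma^2-\|C\|^2-\|F\|^2-\|B\|^2\ge s^2 .
\]
Thus $A$, $P_i\cT_{(i)}=A+B$ and $\cT_{(i)}$ all have rank $r_i$, and the last two have the same row space. So there is a matrix $K_i=K_iP_i$ with
\begin{equation}\label{eq:graph}
(I-P_i)\cT_{(i)}=K_iP_i\cT_{(i)} .
\end{equation}
Multiplying by $Q_i$ gives $C=K_iA$. Since $AA^\dagger=P_i$, we get $K_i=CA^\dagger$, and hence $\|K_i\|_2^2\le t_i$.

\emph{Step 2: expansion over subsets of modes.} For $\Lambda\subseteq[d]$ put
\[
\cT_\Lambda=\cT\times_{i\in\Lambda}(I-P_i)\times_{j\notin\Lambda}P_j .
\]
These tensors are mutually orthogonal and sum to $\cT$, and $\cX-\cT_\emptyset=\Pi^{(0)}_\cX\cE$. Therefore
\begin{equation}\label{eq:expand}
\eps^2=s^2t_0+\sum_{\Lambda\neq\emptyset}\|\cT_\Lambda\|^2 .
\end{equation}
Products in different modes commute, so \eqref{eq:graph} yields $\cT_\Lambda=\cT_{\Lambda\setminus\{i\}}\times_iK_i$ for every $i\in\Lambda$.

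Consider a singleton $\{i\}$. The range of $Q_i$ lies in that of $\bigotimes_{j\ne i}P_j$, so $(\cT_{\{i\}})_{(i)}Q_i$ is the block $C$ of Step 1. Since $\cX_{(i)}(I-Q_i)=0$, the remaining part is
\begin{equation}\label{eq:corepart}
(\cT_{\{i\}})_{(i)}(I-Q_i)=K_i(\cT_\emptyset-\cX)_{(i)}(I-Q_i),
\end{equation}
and its squared norm is at most $t_i\,s^2t_0$. Hence $\|\cT_{\{i\}}\|^2\le s^2(1+t_0)t_i$. Adding the other elements of $\Lambda$ one at a time gives
\[
\|\cT_\Lambda\|^2\le s^2(1+t_0)\prod_{i\in\Lambda}t_i\qquad(\Lambda\ne\emptyset).
\]
Substitution in \eqref{eq:expand} gives
\[
\frac{\eps^2}{s^2}\le t_0+(1+t_0)\Big(\prod_{i=1}^d(1+t_i)-1\Big)=\prod_{k=0}^d(1+t_k)-1,
\]
which is \eqref{eq:product}.

\emph{Step 3: the angle.} Let $e^\lambda=\sigma^2/s^2$ and $p=d+1$. By \eqref{eq:product} and the arithmetic--geometric mean inequality, $\sum_kt_k\ge p(e^{\lambda/p}-1)$. Since $\|\sP_\cX\cE\|^2/\eps^2=\sum_kt_k/(e^\lambda-1)$, the first bound in \eqref{eq:angle} follows. The second follows from $\varphi_p(x)^2\ge1-x^2$ and Pythagoras' theorem.

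In rank one, $Q_i=\bigotimes_{j\ne i}P_j$, so \eqref{eq:corepart} vanishes. Step 2 then gives
\[
e^\lambda\le t_0+\prod_{i=1}^d(1+t_i)\le(1+t_0+t_1)\prod_{i=2}^d(1+t_i),
\]
and Step 3 applies with $p=d$.
\end{proof}

\begin{lemma}[Retraction error]\label{lem:retract}
Let $\cX\in\Mr$, $\xi\in\cS_\cX$, $\cY=\cX+\xi$ and $\Delta=\Hr(\cY)-\cY$. Then $\Delta$ has multilinear rank at most $2\br$, and
\[
\|\Delta\|\le\sqrt2\,\|\xi\|^2/\sigma(\cX).
\]
\end{lemma}

\begin{proof}
A projector onto left singular vectors of $\cY_{(i)}$ maps the column space of $\cY_{(i)}$ into itself. So the columns of $\Delta_{(i)}$ lie in that space, whose dimension is at most $2r_i$ because $\cY\in\cS_\cX$.

Put $x=\sqrt2\|\xi\|/\sigma(\cX)$ and fix $i$. By \eqref{eq:blocks}, $\xi_{(i)}=A'+B+C$, where
\[
A'=P_i\xi_{(i)}Q_i,\qquad B=P_i\xi_{(i)}(I-Q_i),\qquad C=(\Pi^{(i)}_\cX\xi)_{(i)}=CQ_i .
\]
We claim that $\cY_{(i)}$ is within $x\|C\|$ of a matrix of rank at most $r_i$. If $x\ge1$, take $P_i\cY_{(i)}=\cY_{(i)}-C$. If $x<1$, then $A=\cX_{(i)}+A'$ satisfies $\sigma_{r_i}(A)\ge\sigma(\cX)-\|A'\|>0$, and we take
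\[
(A+C)A^\dagger(A+B)=\cY_{(i)}+CA^\dagger B .
\]
Here $\|B\|+x\|A'\|\le\|B\|+\|A'\|\le\sqrt2\|\xi\|=x\sigma(\cX)$. Hence $\|B\|\le x\sigma_{r_i}(A)$ and $\|CA^\dagger B\|\le x\|C\|$, which proves the claim. By \eqref{eq:hosvd}, $\|\Delta\|^2\le x^2\sum_i\|\Pi^{(i)}_\cX\xi\|^2\le x^2\|\xi\|^2$.
\end{proof}

From now on we drop the iteration index and write $\cX_+$ for the next iterate.

\begin{lemma}[The weighted direction]\label{lem:weights}
Let $\cG\ne0$ and $\eta\in[0,\infty]$. Then $\ip\cG\cZ>0$, and
\[
\|\cZ-\cG\|\le\rho\|\cG\|,\qquad \|\cZ\|^2\le(1+\rho)\ip\cG\cZ,\qquad
\sin\angle(\cG,\cZ)\le\min\Big\{\rho,\sqrt{1-(d+1)^{-1/3}}\Big\}.
\]
If $\eta>0$, then also $\rho\le\|\cG\|^2/(2\eta^2)$.
\end{lemma}

\begin{proof}
The case $\eta=\infty$ is trivial. Let $a_k=\|\Pi^{(k)}\cG\|$. The blocks are orthogonal, so $\ip\cG\cZ=\sum\omega_ka_k^2>0$, $\|\cZ\|^2=\sum\omega_k^2a_k^2$ and $\|\cZ-\cG\|^2=\sum(\omega_k-1)^2a_k^2$. This gives the first two inequalities, and also $\sin\angle(\cG,\cZ)\le\rho$.

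Let the random variable $a$ take the value $a_k$ with probability $a_k^2/\|\cG\|^2$. By Jensen's inequality,
\[
\cos^2\angle(\cG,\cZ)=\frac{(\mathbb E\sqrt{a^2+\eta^2})^2}{\mathbb Ea^2+\eta^2}
\ge\frac{(\mathbb Ea)^2+\eta^2}{\mathbb Ea^2+\eta^2}
\ge\frac{(\mathbb Ea)^2}{\mathbb Ea^2}
=\frac{(\sum a_k^3)^2}{\sum a_k^2\,\sum a_k^4}.
\]
The last ratio is at least $(d+1)^{-1/3}$, because $\sum a_k^2\le(d+1)^{1/3}(\sum a_k^3)^{2/3}$ and $\sum a_k^4\le(\sum a_k^3)^{4/3}$.

If $\eta>0$, all $s_k$ lie in $[\eta,x\eta]$ with $x=\sqrt{1+\|\cG\|^2/\eta^2}$. Hence $\omega_k\in[1/x,x]$ and $\rho\le x-1\le\|\cG\|^2/(2\eta^2)$.
\end{proof}

The next bound is known (see \cite{dKGT}). We include a short proof.

\begin{lemma}[Line search along an inexact direction]\label{lem:line}
Let $\sQ$ be self-adjoint on a Euclidean space, with spectrum in $[1-\delta,1+\delta]$. Let $\cG=\sQ\xi_*\ne0$ and $\cZ\ne0$ satisfy $\sin\angle(\cG,\cZ)\le\beta<1$. Then
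\[
\min_{\alpha\in\mathbb R}\|\sQ^{1/2}(\xi_*-\alpha\cZ)\|\le\frac{\delta+\beta}{1+\delta\beta}\,\|\sQ^{1/2}\xi_*\| .
\]
\end{lemma}

\begin{proof}
Let $\cZ'$ be the projection of $\cG$ onto the line through $\cZ$, so that $\|\cZ'-\cG\|\le\beta\|\cG\|$. A suitable multiple $\sJ$ of a reflection satisfies $\sJ\cG=\cZ'-\cG$ and $\|\sJ\|_2\le\beta$. The operator $\sM=\sQ^{1/2}(\sI+\sJ)\sQ^{1/2}$ has spectrum in $[(1-\delta)(1-\beta),(1+\delta)(1+\beta)]$. This interval has center $1+\delta\beta$ and half-length $\delta+\beta$. The claim follows from
\[
\sQ^{1/2}\Big(\xi_*-\frac{\cZ'}{1+\delta\beta}\Big)=\Big(\sI-\frac{\sM}{1+\delta\beta}\Big)\sQ^{1/2}\xi_* .\qedhere
\]
\end{proof}

\begin{lemma}[Gradient bounds]\label{lem:grad}
Assume $\TRIP(\delta,2\br)$. Let $\cX\in\Mr$, $\cE=\cX-\cT$ and $0<\eps=\|\cE\|<\sigma$. Put $\cN=\cE-\sP_\cX\cE$ and $h=\|\sL\cE\|$. Then
\begin{gather}
\|\cG\|\le\sqrt2\,h\le2\eps,\qquad \|\sL\cN\|\le\sqrt{1+\delta}\;\eps^2/\sigma,\label{eq:g1}\\
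\ip\cE\cG\ge h\,(h-\|\sL\cN\|),\qquad
\ip\cE\cG\ge\|\sP_\cX\cE\|\,(\|\sP_\cX\cE\|-\delta\eps).\label{eq:g2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\mathbb V_i$ be the sum of the column spaces of $\cX_{(i)}$ and $\cT_{(i)}$, so $\dim\mathbb V_i\le2r_i$. By \eqref{eq:blocks}, the space $\bigotimes_i\mathbb V_i$ contains $\cE$ and every $\Pi^{(k)}_\cX\cE$, and hence $\cN$. The bound on $\|\sL\cN\|$ now follows from the TRIP and \eqref{eq:angle}. Next, $\|\cG\|^2=\ip{\sL\cG}{\sL\cE}\le\sqrt2\|\cG\|h$ and $h\le\sqrt2\eps$.

Finally, $\ip\cE\cG=\ip{\sL\sP_\cX\cE}{\sL\cE}$. Writing $\sP_\cX\cE=\cE-\cN$ gives the first bound in \eqref{eq:g2}. Applying \eqref{eq:polar} on $\bigotimes_i\mathbb V_i$ gives the second.
\end{proof}

Two consequences of Weyl's inequality are used below. First, $\sigma(\cX)\ge\sigma-\eps$. Second, a tensor of multilinear rank at most $\br$ at distance less than $\sigma$ from $\cT$ lies in $\Mr$. If an iterate equals $\cT$, all claims about later iterates are trivial, so we assume $\eps>0$.

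\subsection{Complete proof of Theorem~\ref{thm:any}}

The hypothesis and $h_0\le\sqrt{1+\delta}\,\eps_0$ give $\kappa_0<1/5$. Consider an iterate $\cX\in\Mr$ with $\kappa<1/5$. Then $\eps\le h/\sqrt{1-\delta}\le\kappa\sigma$, so $\sigma(\cX)\ge4\sigma/5$. By \eqref{eq:g1}, $\|\sL\cN\|\le\kappa h$, and \eqref{eq:g2} shows that $\cG\neq0$.

\emph{The tangent step.} Let $\xi_*$ minimize $\|\sL(\cE-\xi)\|$ over $\xi\in\cS_\cX$, and let $w$ be the minimum. Then $w\le\|\sL\cN\|\le\kappa h$. The normal equations give $\cG=\sQ\xi_*$, where $\sQ$ is the compression of $\sL^*\sL$ to $\cS_\cX$. They also give
\[
\|\sL(\cE-\xi)\|^2=w^2+\|\sQ^{1/2}(\xi_*-\xi)\|^2\qquad(\xi\in\cS_\cX).
\]
Define $z\in[0,1]$ by $\|\sL(\cE-\alpha\cZ)\|=zh$. The step $\alpha$ minimizes the left side over $\mathbb R$. By Lemmas~\ref{lem:weights} and~\ref{lem:line},
\[
z^2h^2\le w^2+\vartheta^2(h^2-w^2)\le\big(\vartheta^2+(1-\vartheta^2)\kappa^2\big)h^2\le\big(\vartheta+(1-\vartheta)\kappa\big)^2h^2 .
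\]
In the last inequality the two sides differ by $2\vartheta(1-\vartheta)\kappa(1-\kappa)h^2\ge0$. Thus $1-z\ge(1-\vartheta)(1-\kappa)$.

\emph{The retraction.} Exact line search gives $\|\sL(\alpha\cZ)\|^2=(1-z^2)h^2$, so $\|\alpha\cZ\|^2\le2(1-z)h^2/(1-\delta)$. Let $\Delta=\cX_+-(\cX-\alpha\cZ)$. By Lemma~\ref{lem:retract} and the TRIP,
\[
\|\sL\Delta\|\le\sqrt{1+\delta}\cdot\frac{5\sqrt2}{4\sigma}\cdot\frac{2(1-z)h^2}{1-\delta}\le4\kappa(1-z)h .
\]
Since $h_+\le zh+\|\sL\Delta\|$, we obtain
\[
1-\frac{h_+}{h}\ge(1-z)(1-4\kappa)\ge(1-\vartheta)(1-5\kappa).
\]

\emph{Induction.} This is the claimed one-step bound. It gives $\kappa_+\le\kappa$. The TRIP applies to $\cX_+-\cT$, so $\eps_+\le h_+/\sqrt{1-\delta}<\sigma$ and $\cX_+\in\Mr$. The bound therefore holds for all $l$. Because $\beta_l\le\sqrt{1-(d+1)^{-1/3}}$ and $\kappa_l\le\kappa_0$, we have $\sup_l\gamma_l<1$. The TRIP converts the bound on $h_l$ into the bound on $\eps_l$. If $\eta>0$, then $\rho_l\le2\eps_l^2/\eta^2\to0$ and $\kappa_l\to0$, so $\gamma_l\to\delta$. \qed

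\subsection{Complete proofs of Theorems~\ref{thm:mild} and~\ref{thm:exact}}

Here we track the distance to $\cT$. Put $\bar\rho=2R^2/\eta^2$. In Theorem~\ref{thm:mild} we have $\bar\rho\le1/18$. In Theorem~\ref{thm:exact} we have $\bar\rho\le\chi/18$ and $\chi\le1-\delta$.

Consider an iterate with $0<\eps\le R$. In both cases treated below, \eqref{eq:g2} gives $\ip\cE\cG>0$, so $\cG\ne0$. Lemma~\ref{lem:weights} and \eqref{eq:g1} give $\rho\le\bar\rho\le1/18$ and
\begin{equation}\label{eq:pert}
|\ip\cE{\cZ-\cG}|\le\frac{\eps\|\cG\|^3}{2\eta^2}\le\bar\rho\,h^2,\qquad \|\cZ\|\le\frac{19}9\eps .
\end{equation}
Moreover $\|\sL\cZ\|^2\le2\|\cZ\|^2\le\frac{19}9\ip\cG\cZ$. Together with the bound on $\|\cZ\|$, this yields
\begin{equation}\label{eq:steplow}
\alpha\eps\ge\frac9{19}\min\{\eps,\tau\}.
\end{equation}
By Lemma~\ref{lem:retract} and the inequality $\|\cE-\alpha\cZ\|\le(\eps^2+\|\cE-\alpha\cZ\|^2)/(2\eps)$,
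\begin{equation}\label{eq:basic}
\eps-\eps_+\ge\frac{\alpha\ip\cE\cZ}{\eps}-\|\alpha\cZ\|^2\Big(\frac1{2\eps}+\frac{\sqrt2}{\sigma-\eps}\Big).
\end{equation}

\emph{Case 1: $\eps\le R_0$, with any $\tau\in(0,\infty]$.} By \eqref{eq:g1}, $\|\sL\cN\|\le\sqrt{1-\delta}\,\eps/8\le h/8$. Then \eqref{eq:g2} and \eqref{eq:pert} give $\ip\cE\cZ\ge(\frac78-\frac1{18})h^2$. The step is at most the line-search step, and $\ip\cG\cZ=\ip{\sL\cE}{\sL\cZ}\le h\|\sL\cZ\|$. Hence $\alpha\ip\cG\cZ\le h^2$, and Lemma~\ref{lem:weights} gives $\|\alpha\cZ\|^2\le\frac{19}{18}\alpha h^2$. Since $\eps/(\sigma-\eps)\le1/7$, inequality \eqref{eq:basic} becomes
\[
\eps-\eps_+\ge\frac{\alpha h^2}{\eps}\Big[\frac78-\frac1{18}-\frac{19}{18}\Big(\frac12+\frac{\sqrt2}7\Big)\Big]\ge\frac{\alpha h^2}{13\,\eps}.
\]
Using $h^2\ge(1-\delta)\eps^2$ and \eqref{eq:steplow}, we conclude that
\begin{equation}\label{eq:inner}
\eps-\eps_+\ge\frac{1-\delta}{30}\min\{\eps,\tau\}.
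\end{equation}

\emph{Case 2: $R_0<\eps\le R$, under the hypotheses of Theorem~\ref{thm:exact}.} Lemma~\ref{lem:chord} and the monotonicity of $\varphi_{d+1}$ give $\|\sP_\cX\cE\|\ge\varphi\eps>\delta\eps$. By \eqref{eq:g2}, $\ip\cE\cG\ge\chi\eps^2$. By \eqref{eq:pert} and $h^2\le2\eps^2$, we get $\ip\cE\cZ\ge\frac89\chi\eps^2$. The cap gives $\|\alpha\cZ\|^2\le\tau\alpha\|\cZ\|\le\frac{19}9\tau\alpha\eps$. Since $\tau\le\frac\chi{10}\min\{\eps,\sigma-\eps\}$, inequalities \eqref{eq:basic} and \eqref{eq:steplow} yield
\begin{equation}\label{eq:outer}
\eps-\eps_+\ge\chi\alpha\eps\Big[\frac89-\frac{19}{90}\Big(\frac12+\sqrt2\Big)\Big]\ge\frac\chi5\min\{\eps,\tau\}.
\end{equation}

\emph{Conclusion.} In both cases $\eps_+\le\eps\le R<\sigma$, so $\cX_+\in\Mr$ and the argument repeats. With $\tau=\infty$, inequality \eqref{eq:inner} is the contraction in Theorem~\ref{thm:mild}. Inequalities \eqref{eq:inner} and \eqref{eq:outer} together give \eqref{eq:exact}.

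The uncapped step has length at most $h_l/\sqrt{1-\delta}$, which tends to zero, so the cap is eventually inactive. In both theorems a tail of the sequence therefore satisfies the hypotheses of Theorem~\ref{thm:any} with $\eta>0$, and \eqref{eq:rate} follows. For rank one, use the last assertion of Lemma~\ref{lem:chord} in Case 2. \qed

\subsection{Standard RGD initialization}\label{app:init}

The initialization lemma in the appendix of \cite{ZZ} asserts that $\TRIP(\delta,2\br)$ implies
\[
\|\Hr(\sL^*\by)-\cT\|\le(\sqrt d+1)\,\delta\,\|\cT\| .
\]
The following example shows that this fails for $d\ge3$. It is the reason why we keep the accuracy of $\cX_0$ as a hypothesis. The local theorem of \cite{ZZ} does not depend on that lemma.

\begin{proposition}
For every $d\ge3$ and $\delta\in(0,1)$ there are a rank-one tensor $\cT$ and an operator $\sL$ with $\TRIP(\delta,2\br)$ such that $\Hr(\sL^*\sL\cT)=0$.
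\end{proposition}

\begin{proof}
Let $k>4$ and $n_i=k+1$. Define
\[
\cT=\be_0^{\otimes d},\qquad
\cW=\frac2{\sqrt k}\sum_{j=1}^k\be_1\otimes\be_j\otimes\be_j\otimes\be_0^{\otimes(d-3)},\qquad
\sL\cZ=\operatorname{vec}\big(\cZ+\ip\cW\cZ\cT\big).
\]
If $\cZ_{(2)}$ has rank at most two, then $|\ip\cW\cZ|\le\sqrt2\,\|\cW_{(2)}\|_2\|\cZ\|=\sqrt{8/k}\,\|\cZ\|$. So $\TRIP(\delta,2\br)$ holds for large $k$.

We have $\sL^*\sL\cT=\cT+\cW$. Its mode-$1$ Gram matrix is $\be_0\be_0^T+4\be_1\be_1^T$, and its mode-$2$ Gram matrix is $\be_0\be_0^T+\frac4k\sum_{j=1}^k\be_j\be_j^T$. Thus $\Hr$ projects mode $1$ onto $\be_1$, which annihilates $\cT$. It projects mode $2$ onto $\be_0$, which annihilates $\cW$.
\end{proof}

\end{document}
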